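# Maximum-entropy nonnegative random fields with a bilinear moment constraint: condensation and symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize the differential entropy rate of a stationary nonnegative field on $\mathbb Z^d$ with prescribed mean $\mu$ and a prescribed weighted average $C$ of the product moments $\mathbb E[X_0X_\ell]$. The nonzero lags $\ell$ form a finite generating set, the weights are positive, and no variance is prescribed. We find all maximizers for every target. Put $c=C/\mu^2$. There is a critical ratio $c_*\in[0,1)$ such that the maximizer is unique for $c_*<c\le1$, while none exists for $c>1$. The ratio $c_*$ vanishes exactly when the lag graph is bipartite and $d\le2$. In all other cases the optimal entropy is independent of $\mu$ for $c\le c_*$. If the lag graph has an odd cycle, no maximizer exists for $c<c_*$. If it is bipartite and $d\ge3$, there are infinitely many for $c<c_*$. Exactly one of these is ergodic, and its staggered mean is $\pm\mu\sqrt{1-c/c_*}$. For $d\le2$ we also identify the maximizers when each lag moment is prescribed separately.

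**Keywords:** maximum entropy; entropy rate; auto-exponential field; bilinear interactions; condensation; symmetry breaking

**Mathematics Subject Classification:** 94A17, 60K35, 60G60, 82B26, 62M40

## 1. Introduction

A finite partition function does not decide whether a maximum-entropy model survives on an infinite lattice. Mass can be lost in the limit. A program with at most one solution on every finite graph can also acquire many solutions. This paper determines what happens for nonnegative stationary fields with a prescribed mean and a prescribed lagged product moment.

The question comes from Aljohani and Alhawiti [1]. For two nonnegative variables with given means and given $\mathbb E[XY]$, they prove that a maximum-entropy density exists exactly when $\mathbb E[XY]\le\mathbb E[X]\mathbb E[Y]$. Their motivating problem [1, Example 6.2] concerns a stationary sequence, but they leave the process-level and infinite-volume theory aside.

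Their dichotomy suggests that every repulsive target should remain well posed. This turns out to hold only for bipartite lag graphs in dimensions one and two. Every other lag graph has a second threshold, beyond which the *mean* becomes invisible to the entropy.

### Main contributions

Items (i)–(iii) concern one positively weighted average of product moments over a finite generating set of nonzero lags.

(i) All maximizers are found for every target. The critical ratio $c_*$ is given by a limit of explicit continued fractions (Theorem 3.1).

(ii) We have $c_*=0$ if and only if the lag graph is bipartite and $d\le2$ (Theorem 4.1).

(iii) Below $c_*$, an odd cycle destroys existence. On a bipartite graph with $d\ge3$, uniqueness fails instead, and the maximizers have long-range sublattice order (Theorems 3.1 (c) and 4.1).

(iv) For $d\le2$ and separately prescribed lag moments, a maximizer is unique when it exists, and it has exponential conditional laws (Corollary 5.1).

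The mechanism is a symmetry. On a bipartite graph, multiplying one sublattice by $e^{\Phi}$ and the other by $e^{-\Phi}$ preserves the entropy rate and every edge product, while it changes the mean. A field that breaks this symmetry can therefore store excess mean at no cost. Such fields exist only for $d\ge3$. An odd cycle removes the symmetry, and the excess mean escapes to infinity.

### Scope

With a prescribed variance and real values, the stationary problem is Gaussian. It is treated by Burg's theorem [2] and by Künsch's variational theory [3]. In the bipartite case, our dimension threshold and order parameter have the form familiar from the spherical model [4], but our fields are not Gaussian and we have no spectral formula for them. Their conditional laws are those of Besag's auto-exponential model [5]. The general theory of unattained entropy suprema is developed in [6].

In logarithmic variables, the critical bipartite model is a gradient field with potential $e^t-t$. The study of fluctuations of gradient fields began with Brascamp, Lieb and Lebowitz [7]. The extensions by Magazinov and Peled [8] and Sellke [9] assume an even potential, and that of Dario [10] assumes superquadratic growth. Our potential has neither property. A variance bound would also be insufficient, because we need the exponential moment of order exactly one, and moments of high order are infinite (Remark 4.7).

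Several tools are adapted from earlier work:

- Displacement concavity of entropy is due to McCann [11].
- The transport inequality in Lemma 4.5 is that of [12, 13].
- Lemma 3.3 is in the spirit of the uniqueness theorems for gradient measures [14, 15].
- The recursion (3.1) is modeled on the monomer–dimer recursion [16].
- Section 4.1 is a version of Mermin's argument [17].

### What was known and what is settled here

| Work | Setting | Conclusion |
|---|---|---|
| [1] | Two nonnegative variables | Well posed exactly at non-attractive targets |
| [2, 3] | Real stationary fields, variance prescribed | Gaussian theory |
| [7–10] | Gradient fields | Fluctuation bounds under hypotheses that exclude $e^t-t$ |
| This paper | Nonnegative stationary fields, mean and one averaged product moment | All maximizers, and an exact criterion for a second threshold |

Section 2 fixes notation. Section 3 classifies the maximizers, and Section 4 decides when $c_*>0$. Section 5 treats separately prescribed lags. Examples, open problems and conclusions follow.

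## 2. Setup and notation

Let $J$ be a symmetric probability on $\mathbb Z^d$ whose support $\mathcal L$ is finite, omits $0$, and generates $\mathbb Z^d$. The *lag graph* $G$ joins $i$ to $i+\ell$ for $\ell\in\mathcal L$. Its degree is $\Delta=|\mathcal L|$, and an edge $e=\{i,j\}$ has weight $J_e=J_{i-j}$. If $G$ is bipartite, $\varepsilon:\mathbb Z^d\to\{\pm1\}$ is its two-coloring with $\varepsilon_0=1$.

For a field $X\in[0,\infty)^{\mathbb Z^d}$ put $S_i=\sum_\ell J_\ell X_{i+\ell}$. A *dilate* of $X$ is $aX$ with $a>0$ constant. We write $\delta_i$ for the unit vector at $i$ and $D(\cdot\|\cdot)$ for relative entropy. Let $\Lambda_n=\{0,\dots,n-1\}^d$, with $n$ always even.

Let $\mathcal P$ be the set of laws with finite means that are invariant under shifts by $(2\mathbb Z)^d$. *Stationary* means invariant under all shifts. For $P\in\mathcal P$ define
$$m(P)=2^{-d}\sum_{i\in\Lambda_2}\mathbb E X_i,\qquad q(P)=2^{-d}\sum_{i\in\Lambda_2}\mathbb E[X_iS_i],\qquad h(P)=\lim_{n\to\infty}n^{-d}h(X_{\Lambda_n}),$$
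where $h(X_{\Lambda_n})$ is differential entropy, equal to $-\infty$ if there is no density.

**Definition 2.1 (The program).** For $\mu,C>0$ let
$$H(\mu,C)=\sup\{h(P):P\text{ stationary},\ m(P)=\mu,\ q(P)=C\}.\tag{2.1}$$

**Definition 2.2.** Let $\beta\ge0$. A field is *auto-exponential with parameter $\beta$* if, for each $i$, the variable $X_i(\beta+S_i)$ is standard exponential and independent of $(X_j)_{j\ne i}$. An *equilibrium law at $\beta$* is a maximizer over $\mathcal P$ of
$$F_\beta(P)=h(P)-\beta m(P)-\tfrac12q(P).$$

We use three standard facts.

**(E1)** The limit defining $h$ is an infimum, and $h$ is affine and shift-invariant. Also $h(aX)=h(X)+\ln a$ and $h\le1+\ln m$, with equality only for the i.i.d. exponential field.

**(E2)** Each set $\{m\le M\}\subset\mathcal P$ is weakly compact. On it, $h$ is upper semicontinuous and $m,q$ are lower semicontinuous.

**(E3)** Let $Q$ be a law on $[0,\infty)^{\Lambda_n}$ with finite means. Tile $\mathbb Z^d$ by independent copies and shift by a uniform point of $\Lambda_n$, or of $\Lambda_n\cap(2\mathbb Z)^d$. The result has entropy rate $n^{-d}h(Q)$.

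These follow from the theory of specific relative entropy [18, Chapter 15] with reference density $(1+x)^{-2}$, since $\ln(1+X_i)$ is uniformly integrable when the means are bounded. If $h(P)>-\infty$, then each $\ln X_i$ is integrable, by Gibbs' inequality against the density proportional to $x^{-1/2}e^{-x}$.

**Lemma 2.3 (Displacement concavity).** *Random vectors $U,U'$ in a Euclidean space, with finite first moments and finite entropies, can be coupled so that*
$$h((1-s)U+sU')\ge(1-s)h(U)+sh(U')\qquad(0\le s\le1).$$

For compactly supported laws this is McCann's theorem [11]. In general, condition both vectors on large balls and take a weak limit of the couplings. The endpoint entropies converge, and entropy is upper semicontinuous under a bound on first moments.

## 3. The classification theorem

Fix $\beta>0$. For finitely supported $b:\mathbb Z^d\to\{0,1,2,\dots\}$ define $R^{(0)}_i(b)=0$ and
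$$R^{(n+1)}_i(b)=\frac{1+b_i}{\beta+\sum_\ell J_\ell R^{(n)}_{i+\ell}(b+\delta_i)}.\tag{3.1}$$
Lemma 3.5 shows that there is exactly one auto-exponential law $P_\beta$ with parameter $\beta$. Its mean $m(\beta)=\lim_nR_0^{(n)}(0)$ is nonincreasing in $\beta$. Put
$$c(\beta)=\frac{1-\beta m(\beta)}{m(\beta)^2},\qquad m_*=\lim_{\beta\downarrow0}m(\beta)\in(0,\infty],\qquad c_*=m_*^{-2}.$$

**Theorem 3.1 (Classification of maximizers).** *We have $0\le c_*<1$. Let $\mu,C>0$ and $c=C/\mu^2$.*

(a) **Attractive and product targets** ($c\ge1$). *Here $H(\mu,C)=1+\ln\mu$. For $c=1$ the only maximizer is the i.i.d. exponential field. For $c>1$ there is none.*

(b) **Moderate repulsion** ($c_*<c<1$). *The equation $c(\beta)=c$ has a unique solution $\beta>0$. The only maximizer is the dilate of $P_\beta$ with mean $\mu$.*

(c) **Strong repulsion** ($0<c\le c_*$). *As $\beta\downarrow0$, the laws $P_\beta$ converge weakly to the law of a stationary ergodic field $Y$. It is auto-exponential with parameter $0$, and*
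$$H(\mu,C)=h(Y)+\tfrac12\ln C.$$

- *If $G$ is not bipartite, the only maximizer at $c=c_*$ is $\sqrt C\,Y$, and there is none for $c<c_*$.*
- *If $G$ is bipartite, the maximizers are exactly the laws of*
$$X_i=\sqrt C\,e^{\varepsilon_i\Phi}Y_i,\tag{3.2}$$
*where $\Phi$ is a symmetric real random variable, independent of $Y$, with $\mathbb Ee^{\Phi}=\sqrt{c_*/c}$. Different laws of $\Phi$ give different maximizers. Exactly one maximizer is ergodic, and under it, almost surely,*
$$\lim_{n\to\infty}n^{-d}\sum_{i\in\Lambda_n}\varepsilon_iX_i=\pm\mu\sqrt{1-c/c_*}.\tag{3.3}$$

We first show that $H$ is monotone. We then classify the equilibrium laws and deduce the theorem.

### 3.1. Escape of mass

The next lemma is a stationary version of the escape construction in [1].

**Lemma 3.2.** *The function $H$ is finite, concave, and nondecreasing in each argument. The same holds when the mean and the moments $\mathbb E[X_0X_\ell]$, one for each pair $\pm\ell\in\mathcal L$, are given separate positive values.*

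*Proof.* Fix a large $n$, and let $B=\{0\}$ or $B=\{0,\ell\}$. Take independent variables, uniform on $[k,k+1]$ at the sites of $B+n\mathbb Z^d$ and uniform on $[0,1/k]$ elsewhere. Shift this field uniformly at random. Its entropy rate lies in $[-\ln k,0]$.

For $B=\{0\}$ the mean has order $k$ and the lag products are bounded. For $B=\{0,\ell\}$ the product at lag $\pm\ell$ has order $k^2$ and the other prescribed moments are $O(k)$. By mixing in a vanishing proportion of such a law, we can raise any one prescribed moment by any fixed amount, with errors $o(1)$ in all prescribed moments and in $h$.

Start from i.i.d. exponential fields with small mean. The mixtures show that the convex set of moment vectors of finite-entropy stationary laws is dense in the positive orthant. It therefore contains the open orthant. By (E1) the value is finite and concave there, hence continuous. The same mixtures now give monotonicity. $\square$

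### 3.2. Equilibrium laws: rigidity and construction

**Lemma 3.3 (Rigidity).** *Two equilibrium laws at the same $\beta\ge0$ have a coupling $(X,X')$ with $X_iX_j=X_i'X_j'$ on every edge. If $\beta>0$, then $X=X'$.*

*Proof.* Apply Lemma 2.3 with $s=1/2$ to $\ln X_{\Lambda_n}$ and $\ln X'_{\Lambda_n}$, and put $X''_i=\sqrt{X_iX_i'}$. For a positive vector, $h(X)=h(\ln X)+\sum_i\mathbb E\ln X_i$. Hence $h(X''_{\Lambda_n})$ is at least the average of the two block entropies.

Tile by independent copies of this coupling, apply a random even shift, and take a subsequential limit. We obtain a $(2\mathbb Z)^d$-invariant coupling of the two laws. By (E2) and (E3), $h(X'')\ge\frac12(h(X)+h(X'))$. Moreover,
$$X_i''\le\tfrac12(X_i+X_i'),\qquad X_i''X_j''\le\tfrac12(X_iX_j+X_i'X_j').$$
Since $F_\beta(X'')$ cannot exceed the maximum, the second inequality is almost surely an equality on every edge. If $\beta>0$, so is the first at every site. $\square$

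Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$ with $L$ large and even, let $N=L^d$, and give $\mathbb T$ the edges inherited from $G$. Define
$$Q_L(dx)=Z_L^{-1}\exp\Big(-\beta\sum_ix_i-\sum_{e=\{i,j\}}J_ex_ix_j-V_L(x)\Big)dx.\tag{3.4}$$
Here $V_L=2|N^{-1}\sum_i\varepsilon_i\ln x_i|$ if $\beta=0$ and $G$ is bipartite, and $V_L=0$ otherwise. This density is invariant under torus translations.

**Lemma 3.4 (Torus limits).** *Suppose that $Z_L<\infty$ and that the means of $Q_L$ are bounded as $L\to\infty$. Then every local weak limit point of $Q_L$ is an equilibrium law at $\beta$.*

*Proof.* Let $\bar Q_L$ be the stationary tiling of $Q_L$ from (E3). It has the same limit points as $Q_L$. Edges between different tiles form a fraction $O(1/L)$ of all edges, and their product moments are bounded by independence. Since $V_L\ge0$,
$$F_\beta(\bar Q_L)\ge N^{-1}\ln Z_L-O(1/L).$$

Now let $P\in\mathcal P$ have $F_\beta(P)>-\infty$, and put $\rho=\max_{\ell\in\mathcal L}|\ell|_\infty$. On $\mathbb T$, use the marginal of $P$ on $\Lambda_{L-2\rho}$ and independent uniform variables on $[0,1]$ elsewhere. The extra sites and edges contribute $O(L^{d-1})$ to the mean energy, and $\mathbb EV_L=O(1)$. Gibbs' inequality gives $\ln Z_L\ge NF_\beta(P)-o(N)$. The claim follows from (E2). $\square$

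### 3.3. Positive parameter

If $P$ and $P'$ are equilibrium laws at $\beta$ and $\beta'$, adding their two optimality inequalities gives
$$\beta>\beta'\quad\Longrightarrow\quad m(P)\le m(P').\tag{3.5}$$

**Lemma 3.5.** *For $\beta>0$ there is exactly one auto-exponential law $P_\beta$. It is stationary and is the only equilibrium law at $\beta$. Its mean $m(\beta)=\lim_nR_0^{(n)}(0)$ is continuous and nonincreasing, and $q(P_\beta)=1-\beta m(\beta)$. Finally, $c(\beta)\to1$ as $\beta\to\infty$.*

*Proof.* The law $Q_L$ is auto-exponential on the torus, so its mean is at most $1/\beta$. The auto-exponential property passes to weak limits. Lemmas 3.3 and 3.4 thus give a unique equilibrium law, which is stationary and auto-exponential.

Take any auto-exponential field with parameter $\beta$. Each $X_i$ has an exponential tail, so the moments $\mathbb EX^b$, where $X^b=\prod_iX_i^{b_i}$, determine its law. Conditioning on the other sites gives
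$$\mathbb E[X^bX_i(\beta+S_i)]=(1+b_i)\,\mathbb EX^b.\tag{3.6}$$
Thus $R_i(b)=\mathbb EX^{b+\delta_i}/\mathbb EX^b$ is a fixed point of (3.1).

For $n\ge1$, let $\omega_n(k)$ be the supremum of $|\ln R_i^{(n)}(b)-\ln R_i(b)|$ over all $i$ and all $b$ with $\sum_jb_j=k$. For such $b$, the sums in the denominator of (3.1) are at most $(k+2)/\beta$. The derivative of $t\mapsto\ln(\beta+e^t)$ is $e^t/(\beta+e^t)$, so
$$\omega_{n+1}(k)\le\frac{k+2}{k+2+\beta^2}\,\omega_n(k+1),\qquad\omega_1(k)\le\ln\Big(1+\frac{k+2}{\beta^2}\Big).$$
For fixed $k$ this gives $\omega_n(k)=O(n^{-\beta^2}\ln n)$, locally uniformly in $\beta$. Hence all moments are determined, and $m(\beta)$ is continuous.

Monotonicity is (3.5), and the formula for $q$ is (3.6) with $b=0$. Lastly, $c(\beta)=\sum_\ell J_\ell R_\ell(\delta_0)/R_0(0)$. Both $R_\ell(\delta_0)$ and $R_0(0)$ lie between $1/(\beta+3/\beta)$ and $1/\beta$, so $c(\beta)\to1$. $\square$

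### 3.4. Zero parameter

**Proposition 3.6.** *An equilibrium law at $0$ exists if and only if $m_*<\infty$. In that case $P_\beta$ converges as $\beta\downarrow0$ to the law of a stationary field $Y$. This field is auto-exponential with parameter $0$, is ergodic under $(2\mathbb Z)^d$, and has $m(Y)=m_*$ and $q(Y)=1$.*

*If $G$ is not bipartite, $Y$ gives the only equilibrium law at $0$. If $G$ is bipartite, the equilibrium laws at $0$ are exactly those of $(e^{\varepsilon_i\Phi}Y_i)$, with $\Phi$ independent of $Y$ and $\mathbb Ee^{|\Phi|}<\infty$. The variable $\Phi$ is a function of this field.*

*Proof.* **Step 1: existence.** By (3.5), every equilibrium law at $0$ has mean at least $m_*$. Conversely, suppose $m_*<\infty$. For any $P\in\mathcal P$,
$$F_0(P_\beta)\ge F_\beta(P_\beta)\ge F_\beta(P)\longrightarrow F_0(P)\qquad(\beta\downarrow0).\tag{3.7}$$
By (E2), limit points of $P_\beta$ exist and are equilibrium laws at $0$. Each has mean exactly $m_*$, is stationary, and is auto-exponential with parameter $0$. In particular, each has $q=1$.

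Since $F_0$ is affine, conditioning an equilibrium law on a $(2\mathbb Z)^d$-invariant event of positive probability gives another equilibrium law.

**Step 2: odd cycles.** If $G$ is not bipartite, every vertex lies on an odd closed walk, so the edge products determine a positive field. Lemma 3.3 gives uniqueness. Convergence and ergodicity follow from Step 1.

**Step 3: the bipartite case.** For an equilibrium field $X$, the ergodic theorem defines
$$\Phi=\lim_nn^{-d}\sum_{i\in\Lambda_n}\varepsilon_i\ln X_i,\qquad Y_i=e^{-\varepsilon_i\Phi}X_i.$$
In the coupling of Lemma 3.3, connectedness gives $X_i'=(X_0'/X_0)^{\varepsilon_i}X_i$, so $Y'=Y$. Thus the law of $Y$ is the same for all equilibrium laws.

Conditioning on events determined by $\Phi$ now shows that $Y$ and $\Phi$ are independent. Conditioning on invariant events of $Y$ shows that $Y$ is ergodic under $(2\mathbb Z)^d$. Since $\mathbb EX_i=\mathbb Ee^{\varepsilon_i\Phi}\,\mathbb EY_i$, both $\mathbb Ee^{|\Phi|}$ and $m(Y)$ are finite.

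Multiplication by $(e^{-\varepsilon_ia})$, with $a$ constant, preserves $h$ and $q$. Choose $a$ in the support of $\Phi$, condition on $|\Phi-a|<\tau$, apply this multiplication, and let $\tau\downarrow0$. By (E2), $Y$ is itself an equilibrium field. Each shift of $Y$ is an equilibrium field with $\Phi=0$, so $Y$ is stationary.

Conversely, take any $\Phi$ independent of $Y$ with $\mathbb Ee^{|\Phi|}<\infty$. The field $(e^{\varepsilon_i\Phi}Y_i)$ has the same $q$ as $Y$, and its entropy rate is at least $h(Y)$ by concavity. It is therefore an equilibrium field. Its mean is $m(Y)\,\mathbb E\cosh\Phi$, so $Y$ gives the only equilibrium law of least mean. By Step 1, every limit point of $P_\beta$ is the law of $Y$. $\square$

### 3.5. Proof of Theorem 3.1

Part (a) follows from (E1) and Lemma 3.2.

**Part (b).** At the target $(m(\beta),q(P_\beta))$, the difference $F_\beta-h$ is constant on the feasible set. Hence $P_\beta$ is the unique maximizer. By dilation, every target with ratio $c(\beta)$ has a dilate of $P_\beta$ as its unique maximizer.

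If $c(\beta)=c(\beta')$, then $P_{\beta'}$ is a dilate of $P_\beta$ by some factor $a$. Comparing conditional rates gives $\beta/a+S_0/a^2=\beta'+S_0$. Since $S_0$ is not constant, $a=1$ and $\beta=\beta'$.

Also $c(\beta)<1$. Otherwise the i.i.d. exponential field with mean $m(\beta)$ would be an equilibrium field at $\beta$, although it is not auto-exponential.

Thus $c(\cdot)$ is continuous, injective and smaller than $1$. It tends to $1$ at infinity and to $c_*$ at zero; when $m_*=\infty$, use $c(\beta)\le m(\beta)^{-2}$. It is therefore an increasing bijection onto $(c_*,1)$, and $c_*<1$.

**Part (c).** By dilation take $C=1$, so that $\mu\ge m_*$. A feasible law satisfies $h(P)=F_0(P)+\frac12\le h(Y)$, with equality exactly when it is an equilibrium law at $0$. Lemma 3.2 gives $H(\mu,1)\ge h(Y)$. So the maximizers are the stationary laws in Proposition 3.6 with mean $\mu$.

In the bipartite case, a shift that exchanges the colors replaces $\Phi$ by $-\Phi$. Stationarity therefore means that $\Phi$ is symmetric, and we obtain (3.2). Since $|\Phi|$ is shift-invariant and $Y$ is ergodic under $(2\mathbb Z)^d$, the field is ergodic exactly when $|\Phi|$ is constant. Then $\cosh\Phi=\sqrt{c_*/c}$, and the staggered mean is $\sqrt{C/c_*}\,\sinh\Phi$. This is (3.3). $\square$

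## 4. The critical ratio: odd cycles and dimension

**Theorem 4.1 (Criterion for condensation).** *We have $c_*=0$ if and only if $G$ is bipartite and $d\le2$.*

Section 4.1 proves $m_*=\infty$ in that case. Sections 4.2–4.4 prove $m_*<\infty$ in all other cases.

### 4.1. Bipartite graphs in dimensions one and two

Work under $P_\beta$, write $m=m(\beta)$, and put $\xi_i=X_i(\beta+S_i)-1$. Integration by parts in the conditional exponential law gives $\mathbb E[\xi_if]=\mathbb E[X_i\,\partial f/\partial X_i]$ for polynomials $f$ and for $f=\sqrt{X_0}$. In particular,
$$\mathbb E[\xi_i\xi_j]=J_{i-j}\mathbb E[X_iX_j]\quad(i\ne j),\qquad\mathbb E\xi_i^2=1=\beta m+\sum_jJ_{i-j}\mathbb E[X_iX_j].$$

For finitely supported $g$ with $g_0=1$, let $\Xi=\sum_i\varepsilon_ig_i\xi_i$. Then
$$\mathbb E\Xi^2=\beta m\sum_ig_i^2+\sum_{e=\{i,j\}}J_e\mathbb E[X_iX_j](g_i-g_j)^2,$$
and $J_e\mathbb E[X_iX_j]\le1$. By Jensen's inequality,
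$$\mathbb E[\Xi\sqrt{X_0}]=\tfrac12\mathbb E\sqrt{X_0}=\tfrac{\sqrt\pi}4\,\mathbb E(\beta+S_0)^{-1/2}\ge\tfrac{\sqrt\pi}4(\beta+m)^{-1/2}.$$

If $m_*<\infty$, the Cauchy–Schwarz inequality and $\beta\downarrow0$ give
$$\frac{\pi}{16m_*^2}\le\sum_{e=\{i,j\}}(g_i-g_j)^2.$$
For $d\le2$ the graph $G$ is recurrent, so the right side has infimum zero. Hence $m_*=\infty$.

### 4.2. Logarithmic variables and admissible tilts

From now on in this section, $G$ is not bipartite or $d\ge3$. In particular $\Delta\ge4$. By Lemma 3.4 and Proposition 3.6, it suffices to show that the laws (3.4) with $\beta=0$ exist and have bounded means. The letter $K$ denotes constants depending only on $J$, and $L$ is sufficiently large. Distances on $\mathbb T$ are measured in the maximum norm.

For $u\in\mathbb R^{\mathbb T}$ and an edge $e=\{i,j\}$, put $\eta_e=u_i+u_j$ and $w_e=e^{\eta_e}$. Let $W$ be the image of the linear map $u\mapsto\eta$. If $G$ is not bipartite, an alternating sum along an odd closed walk gives
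$$|u_i|\le K\sum_{\operatorname{dist}(e,i)\le K}|\eta_e|.\tag{4.1}$$
If $G$ is bipartite, the kernel of the map is $\mathbb R\varepsilon$. We then put $\varphi_i=\varepsilon_iu_i$, so that $|\eta_e|=|\varphi_i-\varphi_j|$, and write $\varphi_B$ for the average of $\varphi$ over a set $B$.

Let $\kappa=1/(6\Delta)$. Call $\alpha\in\mathbb R^{\mathbb T}$ *admissible* if $\alpha_i=\sum_{e\ni i}p_e\le2$ for some numbers $p_e\ge\kappa$. For such $\alpha$, define the log-concave probability measure
$$\nu_\alpha(d\eta)\propto\exp\Big(-\sum_e(J_ew_e-p_e\eta_e)\Big)d\eta\quad\text{on }W.$$
It depends only on $\alpha$, because $\sum_ep_e\eta_e=\sum_i\alpha_iu_i$. Write $\mathbb E_\alpha$ for its expectation and put
$$a_e(\alpha)=\mathbb E_\alpha|\eta_e|.$$

The constant vector $\mathbf 1$ is admissible. Substituting $u=\ln x$ in (3.4) shows that $Z_L<\infty$ and that $\eta$ has law $\nu_{\mathbf 1}$. In the bipartite case, $\varphi_{\mathbb T}$ is independent of $\eta$ and has density $e^{-2|t|}$.

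Define
$$\sigma=\begin{cases}\delta_0,&G\text{ not bipartite},\\ \delta_0-\varepsilon/N,&G\text{ bipartite},\end{cases}\qquad\zeta=\sum_i\sigma_iu_i.$$
Then $\zeta$ is a linear function of $\eta$, and $\mathbb E_{Q_L}x_0\le\frac43\mathbb E_{\mathbf 1}e^{\zeta}$. To estimate this moment we need some tilted measures. Their existence rests on a Hall-type matching condition.

**Lemma 4.2 (Admissible tilts).** *The vector $\mathbf 1+\sigma$ is admissible. If $G$ is bipartite, so are $\mathbf 1-\frac23(\delta_i+\delta_j)$ and $\mathbf 1+\sigma-\frac23(\delta_i+\delta_j)$ for every edge $\{i,j\}$.*

*Proof.* Let $\alpha$ be one of these vectors, and put $\tilde\alpha=\alpha-\frac16\mathbf 1$. Then $\alpha\le2$ and $\tilde\alpha\ge0$. It suffices to write $\tilde\alpha_i=\sum_{e\ni i}\tilde p_e$ with $\tilde p\ge0$. By Farkas' lemma, we must show that $\sum_i\tilde\alpha_iu_i\le0$ whenever all $\eta_e\le0$.

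For such $u$ and $r>0$, the set $\{u>r\}$ is independent, and its neighbors lie in $\{u<-r\}$. Integrating over $r$, it suffices to prove
$$\tilde\alpha(I)\le\tilde\alpha(\Gamma)\tag{4.2}$$
for every nonempty independent set $I$ with neighbor set $\Gamma$.

In the bipartite case we may assume that $I$ lies in one color class. If $\Gamma$ is the whole other class, (4.2) follows from $\sum_i\varepsilon_i\tilde\alpha_i=0$.

In all remaining cases we claim that $|\Gamma|\ge|I|+2$. Suppose not, and take $u=1_I-1_\Gamma$. Then
$$\sum_e|\eta_e|=\Delta(|\Gamma|-|I|)\le\Delta,$$
so at most $\Delta$ edges leave $I\cup\Gamma$. If $G$ is not bipartite, (4.1) gives $|I\cup\Gamma|\le K$. If $G$ is bipartite, we use the isoperimetric inequality: a set $B\subset\mathbb T$ with $|B|\le N/2$ has at least $|B|^{1-1/d}/K$ boundary edges [19]. It shows that $I\cup\Gamma$ or its complement has at most $K$ points.

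Call this small set $B$. It contains a vertex $z$ together with all its neighbors. Indeed, take $z\in I$ if $B=I\cup\Gamma$, and otherwise take $z\notin\Gamma$ of the color opposite to $I$.

For each of the $\Delta/2$ pairs $\pm\ell$, split $B$ into maximal progressions with difference $\ell$. Each progression supplies two edges leaving $B$. If $\ell$ is a longest lag and $\ell'\ne\pm\ell$ is another lag, then $z$ and $z+\ell'$ lie in different progressions, because $L$ is large. So at least $\Delta+2$ edges leave $B$. This contradiction proves the claim.

Finally, $\sigma(I)-\sigma(\Gamma)\le1$, and in the bipartite case $\Gamma$ contains at most one of $i,j$. Therefore
$$\tilde\alpha(\Gamma)-\tilde\alpha(I)\ge\tfrac56\cdot2-1-\tfrac23=0.\qquad\square$$

Since $\nu_{\mathbf 1+\sigma}\propto e^\zeta\nu_{\mathbf 1}$, we have
$$\ln\mathbb E_{\mathbf 1}e^\zeta=\mathbb E_{\mathbf 1+\sigma}\zeta-D(\nu_{\mathbf 1+\sigma}\|\nu_{\mathbf 1})\le\mathbb E_{\mathbf 1+\sigma}\zeta.\tag{4.3}$$
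It remains to bound the right side. We use Borell's inequality [20]: under a log-concave law, every linear function $f$ satisfies $\|f\|_2\le K\|f\|_1$, with a universal constant.

**Lemma 4.3 (Weighted energy bound).** *Put $v_i=u_i$ if $G$ is not bipartite. Otherwise put $v_i=u_i-\varepsilon_i\varphi_B$, for any nonempty $B\subset\mathbb T$. For admissible $\alpha$ and any $g:\mathbb T\to[0,\infty)$,*
$$\sum_{e=\{i,j\}}(g_i+g_j)a_e(\alpha)\le K\sum_ig_i+K\sum_{e=\{i,j\}}|g_i-g_j|\,\mathbb E_\alpha(|v_i|+|v_j|).\tag{4.4}$$
*In particular, $a_e(\mathbf 1)\le K$ for every edge.*

*Proof.* Let $\partial_i=\partial/\partial u_i$ act on functions of $\eta$. Integration by parts on $W$ gives
$$\mathbb E_\alpha\Big[f\sum_{e\ni i}(J_ew_e-p_e)\Big]=\mathbb E_\alpha\,\partial_if.\tag{4.5}$$
Taking $f=1$ and then $f=\sum_{e\ni i}J_ew_e$ shows that the latter sum has second moment $\alpha_i^2+\alpha_i\le6$. By the Cauchy–Schwarz and Borell inequalities,
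$$\mathbb E_\alpha|(J_ew_e-p_e)f|\le K\,\mathbb E_\alpha|f|\qquad\text{for linear }f.\tag{4.6}$$

Each $v_i$ is linear in $\eta$, with $v_i+v_j=\eta_e$ and $\partial_iv_i\le1$. Apply (4.5) to $f=g_iv_i$ and sum over $i$:
$$\sum_e\mathbb E_\alpha[(J_ew_e-p_e)(g_iv_i+g_jv_j)]\le\sum_ig_i.$$
Write $2(g_iv_i+g_jv_j)=(g_i+g_j)\eta_e+(g_i-g_j)(v_i-v_j)$. Bound the first part using $(J_ee^t-p_e)t\ge\kappa|t|-K$, and the second using (4.6). This gives (4.4). For the last claim, take $g\equiv1$ and use translation invariance. $\square$

### 4.3. Graphs with an odd cycle

Take $\alpha=\mathbf 1+\sigma$ and $g_i=e^{-\gamma\operatorname{dist}(i,0)}$ with $0<\gamma\le1$. By (4.1) and (4.4),
$$\sum_ig_i\mathbb E_\alpha|u_i|\le K\sum_ig_i+K\gamma\sum_ig_i\mathbb E_\alpha|u_i|,$$
with $K$ independent of $\gamma$. Choose $\gamma$ small enough to absorb the last term. Since $\sum_ig_i$ is bounded uniformly in $L$, we get $\mathbb E_\alpha|u_0|\le K$. By (4.3), $m_*<\infty$.

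### 4.4. Bipartite graphs in dimension at least three

Here the edge variables do not determine $u_0$ locally, and the tilted measure is not translation invariant. We compare it with $\nu_{\mathbf 1}$ through three lemmas.

We use the discrete Poincaré inequality in the form
$$\sum_{i\in B}|\varphi_i-\varphi_B|\le Kr\sum_{\operatorname{dist}(e,B)\le K}|\eta_e|,\tag{4.7}$$
where $B$ is a cube of side $r$ or a shell $\{r\le\operatorname{dist}(\cdot,z)\le4r\}$ with $8r<L$. For boxes this is the usual inequality, since nearest neighbors are joined by $G$-paths of bounded length. A shell is a connected union of $2d$ boxes with overlaps of volume comparable to $r^d$, so it satisfies the same bound.

Let $\mathcal B_R(e)$ denote the set of edges within distance $R$ of $e$.

**Lemma 4.4 (No isolated large gradient).** *For every $\tau>0$ there is $R$ such that, for all large $L$, all admissible $\alpha$ and all edges $e$,*
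$$a_e(\alpha)\le R+\tau\sum_{f\in\mathcal B_R(e)}a_f(\alpha).$$

*Proof.* Let $z$ be an endpoint of $e$, and let $B$ be the shell above, with $r$ larger than a fixed constant $r_0$. Let $g$ equal $1$ within distance $2r$ of $z$, vanish beyond distance $3r$, and be linear in the distance in between. Then (4.4) and (4.7) give
$$a_e(\alpha)\le Kr^d+K\sum_{\operatorname{dist}(f,B)\le K}a_f(\alpha).$$
For $r=16r_0,16^2r_0,\dots,16^kr_0$, the edge sets on the right are disjoint. Average these inequalities, with $k\ge K/\tau$. $\square$

**Lemma 4.5 (Entropy controls large gradients).** *Let $\alpha,\alpha'$ be admissible. Put $\mathcal D=D(\nu_{\alpha'}\|\nu_\alpha)$ and $\psi(t)=e^t-1-t$. There is a coupling of $\eta\sim\nu_\alpha$ and $\eta'\sim\nu_{\alpha'}$ with*
$$\sum_eJ_e\,\mathbb E[w_e\psi(\eta_e'-\eta_e)]\le\mathcal D.\tag{4.8}$$
*For each $A>0$ there is a constant $K_A$, depending only on $A$ and $J$, such that*
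$$\sum_{e:\,a_e(\alpha)\le A}\big(a_e(\alpha')-K_A\big)_+\le K_A\mathcal D.\tag{4.9}$$

*Proof.* Write $\nu_\alpha\propto e^{-U}$, take the coupling of Lemma 2.3, and let $\eta^s=(1-s)\eta+s\eta'$. Then
$$0\le D(\operatorname{law}\eta^s\|\nu_\alpha)\le s\mathcal D-\mathbb E[(1-s)U(\eta)+sU(\eta')-U(\eta^s)].$$
The expression in brackets is nonnegative. Divide by $s$ and let $s\downarrow0$. Fatou's lemma gives (4.8).

By the Borell and Paley–Zygmund inequalities, $|\eta_e'|\ge a_e(\alpha')/2$ with probability at least a universal constant $p_0>0$. If $a_e(\alpha)\le A$, then $|\eta_e|\le A':=2A/p_0$ with probability at least $1-p_0/2$. Since $\psi(t)\ge(|t|-1)_+$, restriction to the intersection of these events gives
$$\mathbb E[w_e\psi(\eta_e'-\eta_e)]\ge\tfrac12p_0e^{-A'}\big(\tfrac12a_e(\alpha')-A'-1\big)_+.$$
Insert this in (4.8). $\square$

**Lemma 4.6 (Local negative moments).** *For each $A>0$ there are $R_A$ and $K_A'$ with the following property. If $L$ is large, $\alpha\in\{\mathbf 1,\mathbf 1+\sigma\}$, and $a_f(\alpha)\le A$ for all $f\in\mathcal B_{R_A}(e)$, then*
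$$\mathbb E_\alpha w_e^{-2/3}\le K_A'.$$

*Proof.* For $e=\{i,j\}$ put $\alpha'=\alpha-\frac23(\delta_i+\delta_j)$. It is admissible by Lemma 4.2, and $\nu_{\alpha'}\propto w_e^{-2/3}\nu_\alpha$. Write $a'=a_e(\alpha')$ and $\mathcal D=D(\nu_{\alpha'}\|\nu_\alpha)$. Jensen's inequality gives
$$-A\le\ln\mathbb E_\alpha w_e^{-2/3}=-\tfrac23\mathbb E_{\alpha'}\eta_e-\mathcal D\le a'-\mathcal D.$$
So $\mathcal D\le a'+A$, and it suffices to bound $a'$.

Let $R_A$ be the radius in Lemma 4.4 for $\tau=1/(2K_A)$. That lemma, applied to $\alpha'$, and (4.9) give
$$a'\le R_A+\tfrac12|\mathcal B_{R_A}(e)|+\tfrac12(a'+A).$$
Since $a'$ is finite, this bounds it independently of $L$. $\square$

**Completion of the proof of Theorem 4.1.** Couple $\eta\sim\nu_{\mathbf 1}$ and $\eta'\sim\nu_{\mathbf 1+\sigma}$ as in Lemma 4.5. Write $a_e=a_e(\mathbf 1)$ and $a_e'=a_e(\mathbf 1+\sigma)$, and put
$$M=\mathbb E_{\mathbf 1+\sigma}\zeta-\mathbb E_{\mathbf 1}\zeta=D(\nu_{\mathbf 1+\sigma}\|\nu_{\mathbf 1})+D(\nu_{\mathbf 1}\|\nu_{\mathbf 1+\sigma}).$$
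Thus (4.8) and (4.9) hold with $M$ in place of $\mathcal D$.

Under $\nu_{\mathbf 1}$, each variable $u_i-\varepsilon_i\varphi_{\mathbb T}$ has the law of $\zeta$, and two adjacent ones sum to $\eta_e$. Hence $|\mathbb E_{\mathbf 1}\zeta|\le K$. By (4.3), it remains to prove $M\le K$.

**Step 1: a representation of $\zeta$.** We have $\zeta=\varphi_0-\varphi_{\mathbb T}$. Pass from $\{0\}$ to $\mathbb T$ through nested cubes of sides $1,2,4,\dots$, ending with side $L$. By (4.7) and Hölder's inequality, consecutive averages at scale $r$ differ by at most $Kr^{1-2d/5}\|\eta\|_{\ell^{5/2}}$. These bounds are summable because $d\ge3$, so $|\zeta|\le K\|\eta\|_{\ell^{5/2}}$ on $W$.

By the Hahn–Banach theorem there are numbers $\theta_e$ such that
$$\zeta=\sum_e\theta_e\eta_e\ \text{ on }W,\qquad\sum_e|\theta_e|^{5/3}\le K.\tag{4.10}$$
In particular $M=\sum_e\theta_e\mathbb E[\eta_e'-\eta_e]$.

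**Step 2: bad edges.** Since all $a_e\le K$, (4.9) gives
$$\sum_e(a_e'-K_1)_+\le K_1M\tag{4.11}$$
for a constant $K_1$. Fix a constant $A\ge K_1+1$ that also bounds all $a_e$. Call $e$ *bad* if $a_f'>A$ for some $f\in\mathcal B_{R_A}(e)$, and *good* otherwise. By (4.11) there are at most $KM$ bad edges, and
$$\sum_{e\text{ bad}}(a_e+a_e')\le KM.$$

For any $\tau>0$, Lemma 4.4 and (4.11) also give $a_e+a_e'\le K(\tau)+\tau M$ for every edge. Split the bad edges according to whether $|\theta_e|\le s$. Using (4.10),
$$\sum_{e\text{ bad}}|\theta_e|(a_e+a_e')\le KsM+Ks^{-2/3}\big(K(\tau)+\tau M\big).$$
Choose first $s$ and then $\tau$ small, depending only on $J$. The bad edges then contribute at most $M/4+K$.

**Step 3: good edges.** For $w>0$ and $w'=we^t$,
$$w\psi(t)\ge\min(w,w')\,|t|\,(e^{|t|/2}-1).$$
For $t>0$ this follows from convexity of the integrand in $\psi(t)=\int_0^t(e^r-1)\,dr$. For $t<0$, concavity of $1-e^{-r}$ gives $w\psi(t)\ge\frac12w'|t|(e^{|t|}-1)$, which is stronger.

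Consequently, if $\theta t>\frac12J_ew\psi(t)$, then
$$|t|\le2\ln(1+y)\le3y^{2/3},\qquad y=\frac{2|\theta|}{J_e\min(w,w')}.$$
So in all cases
$$\theta t\le\tfrac12J_ew\psi(t)+K|\theta|^{5/3}\big(w^{-2/3}+(w')^{-2/3}\big).$$

Apply this with $\theta=\theta_e$ and $t=\eta_e'-\eta_e$. On a good edge, Lemma 4.6 bounds both negative moments. By (4.8) and (4.10), the good edges contribute at most $M/2+K$.

Together, Steps 2 and 3 give $M\le\frac34M+K$. Since $M$ is finite for each $L$, it is bounded. Hence $m_*<\infty$. $\square$

**Remark 4.7 (The order of the moment matters).** Let $\Gamma$ be the neighbor set of $0$. In a bounded tube around the ray $u=r(\delta_0-1_\Gamma)$, the density of $\nu_{\mathbf 1}$ decays only like $e^{-(\Delta-1)r}$. Thus $\mathbb E_{\mathbf 1}e^{s\zeta}=\infty$ for $s>\Delta-1$ and large $L$. An exponential tail bound with an unspecified rate would therefore not prove Theorem 4.1.

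## 5. Separately prescribed lags in dimensions one and two

In this section the support of $J$ need not generate $\mathbb Z^d$. Lemmas 3.2, 3.3 and 3.5, Steps 1 and 2 of Proposition 3.6, and Section 4.1 do not use generation.

The restriction of $P_\beta$ to the subgroup generated by the support is the auto-exponential law on that subgroup. If the lag graph is not bipartite, Theorem 4.1 applied to the subgroup gives $m_*<\infty$. The limit field $Y$ is then defined as before.

**Corollary 5.1 (A Burg theorem without variances).** *Let $d\le2$ and let $\mathcal L\subset\mathbb Z^d\setminus\{0\}$ be finite and symmetric. Prescribe positive values of the mean and of $\mathbb E[X_0X_\ell]$ for each pair $\pm\ell\in\mathcal L$. There is at most one stationary maximizer of the entropy rate. If it exists, it is a dilate of one of the following:*

1. *the i.i.d. exponential field;*
2. *$P_\beta$, for some $\beta>0$ and some $J$ supported in $\mathcal L$;*
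3. *$Y$, for some $J$ supported in $\mathcal L$ whose lag graph is not bipartite.*

*Conversely, each such field is the maximizer for its own moments whenever these are finite.*

*Proof.* By Lemma 3.2, the value function has a supergradient $(\beta,t)\ge0$ at the target. Every maximizer $P$ therefore maximizes
$$h-\beta m-\sum_{\pm\ell}t_\ell\,\mathbb E[X_0X_\ell]$$
among stationary laws for which the prescribed moments are finite.

If $t=0$, dilation shows that $\beta>0$, and (E1) gives case 1. Otherwise a dilation turns this functional into $F_\beta$ plus a constant, for some $J$ and a rescaled $\beta$.

If $\beta>0$, comparison with $P_\beta$ shows that $P$ is an equilibrium law, so $P=P_\beta$. If $\beta=0$, then $F_0(P)\ge F_0(P_{\beta'})$ for all $\beta'>0$, and (3.7) shows that $P$ is an equilibrium law at $0$. Section 4.1 excludes a bipartite lag graph, so we are in case 3.

In each case $(\beta,t)$ determines $P$, which proves uniqueness. The converse follows from (E1) and the equilibrium property. $\square$

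## 6. Examples

**Example 6.1 (One lag).** Take $d=1$ and $\mathcal L=\{\pm1\}$, the setting that motivated [1]. There is a unique maximum-entropy process for $0<C\le\mu^2$ and none for $C>\mu^2$. The two-variable dichotomy persists.

**Example 6.2 (Two lags).** Take $d=1$ and $\mathcal L=\{\pm1,\pm2\}$, with any positive symmetric weights. The lag graph contains triangles, so $c_*>0$. The program (2.1) has a maximizer exactly when $c_*\le C/\mu^2\le1$. The same conclusion holds on the triangular lattice.

**Example 6.3 (The cubic lattice).** Prescribe $\mathbb E[X_iX_j]=C$ on every nearest-neighbor edge of $\mathbb Z^d$, and take $J$ uniform. By uniqueness, $P_\beta$ has the symmetries of the lattice, and so does its limit $Y$ when $m_*<\infty$. The factors $e^{\varepsilon_i\Phi}$ cancel on each edge. Thus all maximizers in Theorem 3.1 satisfy these separate constraints.

For $d\le2$, every repulsive target has a unique solution. For $d\ge3$ and $C<c_*\mu^2$, there are infinitely many. Under the ergodic one, the two sublattices have empirical means
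$$\mu\big(1\pm\sqrt{1-c/c_*}\big).$$

## 7. Discussion, limitations, and open problems

The two ends of the well-posed range have different causes. At $c=1$ the coupling vanishes, and the product moment ceases to affect the entropy. At $c=c_*>0$ the linear parameter vanishes, and the mean ceases to affect it. The excess mean can be retained only when the lag graph has the sublattice symmetry.

Three questions remain open.

1. The formula for $c_*$ involves the limit $\beta\downarrow0$, for which we have no convergence rate. Its numerical value on $\mathbb Z^3$ is not determined here.
2. Corollary 5.1 is restricted to $d\le2$. For $d\ge3$, the active lags may generate a proper subgroup, and each coset may carry its own variable $\Phi$.
3. We have not computed the entropy cost of a hard wall, in the sense of [1, Section 5], for targets below $c_*$.

## 8. Conclusions

For stationary nonnegative fields with a prescribed mean and one positively weighted product moment, attraction always prevents attainment. All repulsive targets are well posed exactly when the lag graph is bipartite and the dimension is at most two. Otherwise there is a positive critical ratio. Below it, odd cycles rule out a maximizer, while bipartite graphs have an explicit family of maximizers with sublattice order.
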